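# Spectral Goodness-of-fit Test for Markov Chains and Adaptively Collected Transition Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent structure in Markov chains and decision processes is commonly learned from the singular values of a table of transition counts. Because the number of observations in each row depends on earlier outcomes, the Tracy–Widom theory for independent entries does not calibrate tests on such tables. We prove three results on the largest singular value of the Pearson residual matrix of a large table with $n$ rows whose expected cell counts are bounded below. First, it has the Tracy–Widom limit under every adaptive sampling rule whose row totals are deterministic up to a relative error $o(n^{-2/3})$. This rate is sharp: given any larger order of freedom, some rule drives the type I error to one. Second, the limit holds for a single trajectory of any Markov chain with transition probabilities of order $1/n$, although its row totals can fluctuate at the larger scale $n^{-1/2}$. Third, the limit persists after a block Markov chain is fitted, which gives a calibrated and consistent test for the number of clusters.

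## 1 Introduction

Sequential data are often summarized by a table whose entry $N_{ij}$ counts how often context $i$ was followed by outcome $j$. A context may be a state of a Markov chain or a state–action pair of a decision process. Low-dimensional structure in the transition probabilities underlies state aggregation [14, 22] and reinforcement learning with latent states [6]. After fitting such a model, one wants to know whether the residual is noise.

For matrices with independent entries, this is decided by comparing the largest singular value of the standardized residual with a Tracy–Widom quantile [2, 13, 21]. Whether the same calibration is valid for transition data has, to our knowledge, remained open. The available tools have three limitations. (1) The classical theory of inference from Markov chains [1, 3] and adaptive designs [11] keeps the dimension fixed. (2) The high-dimensional results for trajectories [15, 16, 19] describe the spectrum to leading order, which does not determine a critical value. (3) Norm perturbation bounds are too weak. In a trajectory of length $n^2$ on $n$ states, the row totals have relative fluctuations of order $n^{-1/2}$. Adding or removing that many observations changes the residual matrix by a relative amount of order $n^{-1/4}$ in operator norm, while the Tracy–Widom scale is $n^{-2/3}$.

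We settle the question for tables whose expected cell counts are bounded below.

1. Under an arbitrary adaptive design, the Tracy–Widom limit holds if the row totals are within a factor $1+o_P(n^{-2/3})$ of deterministic values (Theorem 4.1). For every tolerance of larger order than $n^{-2/3}$, some design within that tolerance makes the statistic diverge under the null hypothesis (Theorem 4.2).
2. The limit holds for a single trajectory of length at least $cn^2$ from any chain with transition probabilities of order $1/n$ (Theorem 4.3). The chain need not be reversible, stationary, or of low rank.
3. For block Markov chains with estimated parameters, the resulting test has asymptotically exact level, and its power tends to one when too few clusters are fitted (Theorems 4.4 and 4.5).

Section 2 gives the setting and Section 3 reviews earlier work. Section 4 contains the theorems and their proofs, with three lemmas proved in the appendices. Section 5 discusses limitations and Section 6 concludes.

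## 2 Problem setting and statistical model for transition data

Let $P$ be an $n\times p$ matrix whose rows are probability vectors. A *query* to row $i$ returns a column drawn from $P_{i\cdot}$, independently of the past. A *design* chooses the next row, or decides to stop, as a function of all earlier answers and an independent random seed. We assume that it stops almost surely, and we call its queries and answers *the data*.

Let $N_{ij}$ be the number of queries to row $i$ that returned $j$, and let $N_i=\sum_jN_{ij}$. Any history-dependent policy in a Markov decision process is a design. A Markov trajectory with $N$ transitions is the design that always queries the previous answer.

**Assumptions.** The letters $c,C$ denote positive constants that do not depend on $n$. Each theorem specifies which of the following it uses.

(i) The ratio $\gamma=n/p$ converges to a limit in $(0,\infty)$.

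(ii) There are deterministic nominal row totals $L_1,\dots,L_n$ with $L_iP_{ij}\ge c$ for all $i,j$.

(iii) The data are one trajectory with $N\ge cn^2$ transitions and an arbitrary initial state, $p=n$, and $c/n\le P_{ij}\le C/n$. We then set $L_i=N\pi_i$, where $\pi$ is the stationary distribution. Since $c/n\le\pi_i\le C/n$, this implies (i) and (ii).

(iv) The states form a fixed number $K$ of clusters $I_1,\dots,I_K$ with $|I_k|\ge cn$, and $P_{ij}=\theta_{kl}/n$ on $I_k\times I_l$. For all $k\neq k'$ there is an $l$ with $|\theta_{kl}-\theta_{k'l}|+|\theta_{lk}-\theta_{lk'}|\ge c$.

(v) When given the true $K$, the clustering algorithm returns the true partition with probability tending to one. Algorithms for exact recovery are studied in [14].

Under (iv), we test a proposed cluster number $K_0$ through the hypotheses
$$\mathrm{(N)}:\ K=K_0,\qquad \mathrm{(A)}:\ K>K_0 .$$

## 3 Relation to existing works

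**Spectral tests for independent entries.** Bickel and Sarkar [2] and Lei [13] constructed Tracy–Widom tests for stochastic block models. Watanabe and Suzuki [21] treated rectangular latent block models. We use the form of their statistic, the principle that delocalization makes the plug-in error negligible, and their pigeonhole argument for power. These works assume independent entries.

**Spectra of trajectory data.** The closest results concern block Markov chains. Sanders and Senen-Cerda [15] found the order of the norm of the centered count matrix. Sanders and Van Werde [16] found the limiting singular value distribution for $N\asymp n^2$, and later obtained norm bounds with sharp leading terms [19]. Van Vuren, Cronk and Sanders [18] estimate the number of clusters by singular value thresholding followed by density-based clustering. These works do not give a fluctuation law or a test of prescribed asymptotic level. Work on identity testing from one trajectory, such as [5], concerns sample complexity.

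**Inference after adaptive sampling.** The stability condition of Lai and Wei [11], recently applied to bandits [9], corresponds here to $N_i/L_i\to1$. In fixed dimension it restores the classical limit laws. Theorems 4.1 and 4.2 determine the rate of stability that the spectral test needs.

**Proof techniques.** Our random matrix input is the work of Knowles and Yin [10]. The representation of a chain by independent stacks is classical [3]. Cancelling the drift of a resolvent by moving its spectral parameter is the method of characteristics; see [20]. We use a matrix-valued version that follows the rows chosen by the design. Stability of a leading eigenvector under non-adaptive resampling was proved in [4]. Appendix A uses a recursive moment estimate in the style of [12].

## 4 Test statistic and its asymptotic behavior

Define the Pearson residual matrix, with the convention $0/0=0$, and the test statistic by
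$$Z_{ij}=\frac{N_{ij}-N_iP_{ij}}{\sqrt{N_iP_{ij}}},\qquad 
T(Z)=\frac{\|Z\|^2-(\sqrt n+\sqrt p)^2}{(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}},$$
where $\|\cdot\|$ is the operator norm. Given estimated clusters $\hat I_1,\dots,\hat I_{K_0}$, put
$$\hat P_{ij}=\frac{\sum_{i'\in\hat I_k,\,j'\in\hat I_l}N_{i'j'}}{|\hat I_l|\sum_{i'\in\hat I_k}N_{i'}}\qquad(i\in\hat I_k,\ j\in\hat I_l),$$
and define $\hat Z$ by substituting $\hat P$ for $P$. The test rejects a specified $P$ when $T(Z)$ exceeds the upper $\alpha$ quantile of the Tracy–Widom distribution $TW_1$. It rejects (N) when $T(\hat Z)$ does.

### 4.1 Comparison with a matrix of independent entries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Fix a sufficiently small absolute constant $\epsilon>0$. We write $x\lesssim y$ if $|x|\le n^{C\epsilon}y$ for large $n$, with an absolute constant $C$. Set
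$$\delta=n^{-1/2+\epsilon},\quad \eta=n^{-2/3-\epsilon},\quad \eta_0=n^{-2/3+\epsilon},\quad \sigma_+=1+\sqrt\gamma,\quad \zeta=\sigma_++\mathrm i\eta_0 .$$
We treat two cases together.

- **Case G:** (i) and (ii) hold, and $\max_i|N_i/L_i-1|\le\delta$ surely.
- **Case M:** (iii) holds. Lemma A2 shows that $\max_i|N_i/L_i-1|\le\delta$ w.o.p.

**The reference matrix.** Give each row $i$ an independent stack of i.i.d. draws from $P_{i\cdot}$, and let the $k$th query to that row read its $k$th entry. Put $\ell_i=(1-2\delta)L_i$, so that $\ell_i\ge cn$. Draw $M_i\sim\mathrm{Poisson}(\ell_i)$ independently of each other, of the stacks and of the seed. Let $Y_{ij}$ count the occurrences of $j$ among the first $M_i$ entries of stack $i$, and set
$$X_{ij}=\frac{Y_{ij}-\ell_iP_{ij}}{\sqrt{p\ell_iP_{ij}}},\qquad g_i=\frac{M_i-\ell_i}{\sqrt{\ell_i}},\qquad \nu_i=\frac{N_i}{\ell_i}-1,\qquad\bar\nu=\frac1n\sum_i\nu_i .$$
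The $Y_{ij}$ are independent Poisson variables with means bounded below. The vector $g$ is independent of the data. By Bernstein's inequality, w.o.p.
$$|g_i|\le\log n,\qquad 0\le N_i-M_i\le4\delta\ell_i,\qquad 0\le\nu_i\le4\delta\qquad\text{for all }i. \tag{1}$$

In $\mathbb R^{n+p}$, let $e_i$ be the row coordinate vectors and $f_j$ the column coordinate vectors. Write
$$s_i=\sum_j\sqrt{P_{ij}}f_j,\qquad J=\sum_jf_jf_j^\top,\qquad D(x)=\sum_ix_ie_ie_i^\top,$$
$$\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \Pi=\begin{pmatrix}\gamma^{-1/2}I_n&0\\0&I_p\end{pmatrix}.$$
Let $H=\mathcal H(X)$, $\Gamma=(\zeta-H)^{-1}$ and $z=\lambda_1(H)+\eta$, where $\lambda_k$ denotes the $k$th largest eigenvalue.

We use the following known facts [10, Section 3]; the Gaussian limits behind (K1) are due to [8, 17]. They hold under (i) whenever $X$ has independent real entries with mean zero and variance $1/p$, and each moment of $\sqrt pX_{ij}$ is uniformly bounded.

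- **(K1)** $T(\sqrt pX)\rightsquigarrow TW_1$, and $\lambda_2(H)=\sigma_++O_P(n^{-2/3})$.
- **(K2)** $|\lambda_1(H)-\sigma_+|\le\eta_0$ w.o.p.
- **(K3)** For deterministic unit vectors $a,b$, we have $|a^\top(\Gamma-\Pi)b|\le n^{-1/3+\epsilon}$ w.o.p., with probability bounds uniform in $a,b$.

Fact (K3) is the anisotropic local law at $\zeta^2$. We have replaced its deterministic approximation by the edge value $\Pi$, at a cost of $O(\sqrt{\eta_0})$.

Let $\mathcal S$ consist of all $e_i,f_j,s_i$ and, under (iv), the vectors $u_l=|I_l|^{-1/2}\sum_{j\in I_l}f_j$. Call a symmetric matrix $G$ *regular* if $a^\top(G-\Pi)b\lesssim n^{-1/3}$ for all $a,b\in\mathcal S$. Since $\mathcal S$ contains an orthonormal basis, a regular matrix satisfies
$$|a^\top Gb|\le C,\qquad\|Ga\|\lesssim n^{1/6},\qquad\|G\|\lesssim n^{2/3}\qquad(a,b\in\mathcal S). \tag{2}$$

**Adding the remaining observations.** Let $\mathcal F_0$ be generated by the seed, the $M_i$, and the first $M_i$ entries of each stack $i$. Run the design, and call a query *fresh* if it reads beyond these entries. Let $(i_t,j_t)$ be the $t$th fresh query and its answer, and let $\mathcal F_t$ add the first $t$ such pairs to $\mathcal F_0$.

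The run up to the next fresh query is determined by what is already known. Hence $i_t$ is $\mathcal F_{t-1}$-measurable, and $j_t$ has conditional law $P_{i_t\cdot}$. We end the sequence before any row $i$ receives more than $4\delta\ell_i$ fresh queries. On the event (1), this removes nothing.

For $(i,j)=(i_t,j_t)$, define
$$y=\frac{P_{ij}^{-1/2}f_j-s_i}{\sqrt{p\ell_i}},\qquad \Psi_i=\frac{J-s_is_i^\top}{p\ell_i},\qquad U_i=\frac{e_ie_i^\top}{\ell_i}+\gamma^{-1/2}\Psi_i,$$
$$H_t=H_{t-1}+e_iy^\top+ye_i^\top-U_i,\qquad R_t=(z-H_t)^{-1}. \tag{3}$$
The vector $y$ has conditional mean zero and covariance $\Psi_i$. The term $U_i$ is chosen to cancel the drift of $R_t$. The process stays constant after the last fresh query, and $H_\infty,R_\infty$ denote its final values.

In Case G we start from $H_0=H$. In Case M we start from
$$H_0=H-\Delta,\qquad\Delta=D(\Delta_1,\dots,\Delta_n),\qquad\Delta_i=\frac{\sum_kY_{ki}-\ell_i}{\ell_i}.$$
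Here $\Delta$ predicts the fluctuation of the row totals, because a trajectory leaves a state essentially as often as it enters it.

Finally, define two matrices that depend only on the data:
$$A(Z)=\mathcal H\big(p^{-1/2}\mathrm{diag}(1+\nu)^{1/2}Z\big)-D(\nu)-\sqrt\gamma\,\bar\nu J,\qquad A^\circ(Z)=A(Z)-\sqrt\gamma\,D(\nu-\bar\nu).$$
Put $A_*=A(Z)$ in Case G and $A_*=A^\circ(Z)$ in Case M. The next three lemmas are proved in Appendices A, B and C.

**Lemma 4.1.** *W.o.p., $\eta/2\le z-\lambda_1(H_0)\le2\eta$ and $R_0$ is regular.*

**Lemma 4.2.** *(a) W.o.p., $R_t$ is positive definite and regular for all $t$.*

*(b) Let $t_0$ be an $\mathcal F_0$-measurable time, and let $x$ be $\mathcal F_{t_0}$-measurable with $\|x\|\le1$. Then $\tilde x=R_\infty(z-H_{t_0})x$ satisfies $\|\tilde x-x\|=o_P(1)$.*

**Lemma 4.3.** *Let $\Xi=0$ or, under (iv), let $\Xi=\sum_l(\beta_lu_l^\top+u_l\beta_l^\top)$, where the $\beta_l$ are functions of the data with $\|\beta_l\|=O_P(n^{-1/2})$. Put $\mathcal E=H_\infty-(A_*-\Xi)$.*

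*(a) $\sup\{|x^\top\mathcal Ex|:\|(z-H_\infty)x\|\le\eta_0\}=o_P(n^{-2/3})$.*

*(b) If a unit vector $v$ is a function of the data, then $|v^\top\mathcal Ev|\le\frac12v^\top(z-H_\infty)v+o_P(n^{-2/3})$.*

*(c) $\lambda_1(A_*-\Xi)=\lambda_1(H)+o_P(n^{-2/3})$.*

The last lemma relates $A^\circ$ to the test statistic.

**Lemma 4.4.** *On the event (1), every $n\times p$ matrix $Z'$ satisfies*
$$\big|p^{-1/2}\|Z'\|-\lambda_1(A^\circ(Z'))\big|\le C\delta\big(\delta+|\lambda_1(A^\circ(Z'))-\sigma_+|\big).$$

*Proof.* Let $\sigma=p^{-1/2}\|Z'\|$ and $\kappa=1+\sqrt\gamma\,\bar\nu/\sigma_+$. Let $S$ be the positive diagonal matrix with $S^2=\kappa^{-1}D(1+\nu)+\kappa J$. Then
$$\sigma_+(S^2-I)=D(\nu)+\sqrt\gamma\,D(\nu-\bar\nu)+\sqrt\gamma\,\bar\nu J+O(\delta^2),$$
and therefore
$$S\big(\mathcal H(p^{-1/2}Z')-\sigma\big)S=A^\circ(Z')-\sigma+O\big(\delta^2+\delta|\sigma-\sigma_+|\big).$$
The left side is negative semidefinite and singular, so its largest eigenvalue is zero. Apply Weyl's inequality, bound $|\sigma-\sigma_+|$ by the triangle inequality, and absorb the resulting term $C\delta|\sigma-\lambda_1(A^\circ(Z'))|$. ∎

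### 4.2 Arbitrary adaptive designs

**Theorem 4.1 (Stable designs).** *Assume (i) and (ii). For every sequence of designs with $\max_i|N_i/L_i-1|=o_P(n^{-2/3})$, we have $T(Z)\rightsquigarrow TW_1$.*

*Proof.* Modify the design so that it stops before any row total exceeds $(1+\delta)L_i$, and then raises every smaller total to at least $\lceil(1-\delta)L_i\rceil$ with as few queries as possible. With probability tending to one nothing changes, so we may assume Case G.

The hypothesis gives $\|A^\circ(Z)-A(Z)\|=o_P(n^{-2/3})$. Lemmas 4.3(c) and 4.4 then yield
$$p^{-1/2}\|Z\|=\|X\|+o_P(n^{-2/3}). \tag{4}$$
Hence $T(Z)-T(\sqrt pX)=o_P(1)$, and (K1) applies. ∎

**Theorem 4.2 (Sharpness of the rate).** *Assume (i) and (ii), and let $n^{2/3}r_n\to\infty$. There are two-stage designs with $L_i\le N_i\le(1+r_n)L_i$ for all $i$ and all large $n$, under which $T(Z)\to\infty$ in probability.*

*Proof.* We may decrease $r=r_n$ so that $r\le n^{-2/3}\log n$. We are then in Case G.

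*First stage.* Query each row $\lceil L_i\rceil$ times. Let $A'$ and $H'$ be the matrices $A(Z)$ and $H_\infty$ of this stage alone. Apply Lemma 4.2(b) to the two leading eigenvectors of $H$. By (K1), their images span a plane on whose unit vectors $\|(z-H')x\|=O_P(n^{-2/3})$. Lemma 4.3(a) and the min–max principle give
$$\lambda_2(A')\ge z-O_P(n^{-2/3}). \tag{5}$$

Let $v^{(1)},v^{(2)}$ be orthonormal leading eigenvectors of $A'$. The matrix $I-2J$ anticommutes with $A'$ up to an error $O(\delta)$. Thus $(\lambda_k(A')+\lambda_l(A'))\,v^{(k)\top}(I-2J)v^{(l)}=O(\delta)$ for $k,l\le2$. It follows that every unit vector $v$ in their span has $\sum_{i\le n}v_i^2=\frac12+O_P(\delta)$.

For real $x,y$, the bound $|xy|\ge1-|x^2-1|-|y^2-1|$ implies
$$|x^2-1|+|y^2-1|+\big|\tfrac12(x+y)^2-1\big|\ge\tfrac23 .$$
Sum this over $i\le n$ with $(x,y)=\sqrt{2n}\,(v_i^{(1)},v_i^{(2)})$. One of the vectors $v^{(1)}$, $v^{(2)}$, $(v^{(1)}+v^{(2)})/\sqrt2$, which we call $v$, must satisfy $\sum_{i\le n}|v_i^2-\frac1{2n}|\ge\frac19$. For $\mathcal B=\{i\le n:v_i^2<\frac1{2n}\}$, we obtain
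$$\sum_{i\in\mathcal B}\Big(\frac1{2n}-v_i^2\Big)\ge\frac1{18}-o_P(1).$$

*Second stage.* Raise the total of each row in $\mathcal B$ to $\lfloor(1+r)L_i\rfloor$. The final totals satisfy $\nu_i-\bar\nu=r(\mathbf 1_{i\in\mathcal B}-|\mathcal B|/n)+o(r)$ uniformly in $i$. Hence
$$-v^\top D(\nu-\bar\nu)v\ge\big(\tfrac1{18}-o_P(1)\big)r,\qquad\|D(\nu-\bar\nu)\|=O(r). \tag{6}$$

By (5) and Lemma 4.3(b) for the first stage, $v^\top(z-H')v=O_P(n^{-2/3})$. Put $\kappa=(rn^{-2/3})^{1/2}$. Let $x$ be the projection of $v$ on the eigenvectors of $H'$ with eigenvalues in $[z-\kappa,z]$. Then $\|v-x\|^2\le v^\top(z-H')v/\kappa=o_P(1)$.

The first stage ends at an $\mathcal F_0$-measurable time. Lemma 4.2(b), applied from that time, gives a vector $\tilde x=v+o_P(1)$ with $\|(z-H_\infty)\tilde x\|\le\kappa=o(r)$. By Lemma 4.3(a) for the whole design, $\tilde x^\top(z-A(Z))\tilde x=o_P(r)$. Together with (6), this gives
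$$\lambda_1(A^\circ(Z))\ge z+\big(\sqrt\gamma/18-o_P(1)\big)r .$$
Lemma 4.4 now shows that $T(Z)\ge c\,n^{2/3}r$ with probability tending to one. ∎

### 4.3 A single trajectory and the number of clusters

When $N\asymp n^2$, a trajectory has relative row fluctuations of order $n^{-1/2}$. By Theorem 4.2, a bound on their size alone cannot establish the limit. The following result also uses how they are generated, through the matrix $\Delta$.

**Theorem 4.3 (Markov chains).** *Under (iii), $T(Z)\rightsquigarrow TW_1$.*

*Proof.* In Case M we have $A_*=A^\circ(Z)$. Lemmas 4.3(c) and 4.4 give (4), and (K1) applies. ∎

**Theorem 4.4 (Correct number of clusters).** *Under (iii)–(v), if $K_0=K$, then $T(\hat Z)\rightsquigarrow TW_1$.*

*Proof.* By (v), we may compute $\hat P$ from the true partition. The sum of $N_{ij}-N_iP_{ij}$ over $I_k\times I_l$ is a martingale with $N$ bounded increments. Also, the sum of $N_iP_{ij}$ over this block is at least $cN$ w.o.p. Hence $\hat P_{ij}=(1+\chi_{kl})P_{ij}$ on the block, with $\chi_{kl}=O_P(N^{-1/2})$. On the same block,
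$$\hat Z_{ij}=(1+\chi_{kl})^{-1/2}Z'_{ij},\qquad Z'_{ij}=Z_{ij}-\chi_{kl}\sqrt{N_iP_{ij}} .$$

Each row of $Z-Z'$ is constant on each $I_l$, and $\|Z-Z'\|_F^2\le N\max\chi_{kl}^2=O_P(1)$. Thus $A^\circ(Z')=A_*-\Xi$ with $\Xi$ as in Lemma 4.3. Lemmas 4.3(c) and 4.4 show that (4) holds for $Z'$. Summing over the $K^2$ blocks gives $\|\hat Z-Z'\|=O_P(N^{-1/2})\|Z'\|=O_P(n^{-1/2})$, so (4) also holds for $\hat Z$. ∎

**Theorem 4.5 (Too few clusters).** *Under (iii) and (iv), if $K_0<K$, then for any clustering algorithm $T(\hat Z)\ge cNn^{-1/3}$ with probability tending to one.*

*Proof.* We adapt the pigeonhole argument of [21]. Work on the event that $\|Z\|\le3\sqrt n$ and $\min_iN_i\ge cN/n$, whose probability tends to one.

Each $I_k$ has a subset of size at least $|I_k|/K_0$ inside one estimated cluster, and two of these subsets lie in the same estimated cluster. By (iv), one estimated block therefore contains two rectangles, with sides at least $cn$, on which $nP$ takes constant values differing by at least $c$. On one of them, the values $\theta$ of $nP$ and $\hat\theta$ of $n\hat P$ satisfy $|\theta-\hat\theta|\ge c$.

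On that rectangle, consider the matrix with entries
$$\sqrt{n/N_i}\,(N_{ij}-N_i\hat P_{ij})=\sqrt\theta\,Z_{ij}+(\theta-\hat\theta)\sqrt{N_i/n}.$$
Its norm is at least $c|\theta-\hat\theta|\sqrt N-C\sqrt n\ge c'|\theta-\hat\theta|\sqrt N$. In particular $\hat\theta>0$, since otherwise all counts in the rectangle vanish and the matrix is zero. Dividing it by $\hat\theta^{1/2}$ gives a submatrix of $\hat Z$. Since $\theta\le C$, the ratio $|\theta-\hat\theta|/\hat\theta^{1/2}$ is bounded below. Hence $\|\hat Z\|^2\ge cN$. ∎

Consequently, testing $K_0=1,2,\dots$ at level $\alpha$ and stopping at the first acceptance selects $K$ with probability tending to $1-\alpha$.

## 5 Discussion

Theorem 4.1 restricts $P$ only through the expected cell counts, and places no restriction on the order in which rows are queried. One can always make the rows independent by keeping a fixed number of observations from each, provided that a lower bound on the row totals is known. Our results describe when the complete table can be used with the standard critical values.

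The results have several limitations. Sparse tables, including trajectories with $N=o(n^2)$, are not covered, because the bounded moments required in (K1)–(K3) then fail. Theorem 4.3 assumes transition probabilities of order $1/n$, which forces fast mixing. We do not describe the possible limits when the row totals vary at exactly the scale $n^{-2/3}$. The cluster test assumes exact recovery under the null hypothesis and says nothing about $K_0>K$. All statements are asymptotic, and we have not studied finite-sample accuracy numerically.

## 6 Conclusion

For large transition tables with expected cell counts bounded below, $n^{-2/3}$ is the sharp rate of stability under which the spectral goodness-of-fit test is valid for all adaptive designs. A Markov trajectory with transition probabilities of order $1/n$ can fall outside this range, yet it has the same Tracy–Widom limit. This yields a test for the number of clusters of a block Markov chain with asymptotically exact level and power tending to one.

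## Appendix A. Proof of Lemma 4.1

**Lemma A1.** *Let $B,B'$ be invertible complex symmetric matrices and $Q=B-B'$. Suppose that $G=B^{-1}$ is regular, that $\|B'^{-1}\|\lesssim n^{2/3}$, and that $\|QGa\|\lesssim n^{-1/2}$ for all $a\in\mathcal S$. Then $B'^{-1}$ is regular.*

*Proof.* We have $B'^{-1}=G+GQG+GQB'^{-1}QG$. Between vectors of $\mathcal S$, the last two terms are $\lesssim n^{1/6}n^{-1/2}$ and $\lesssim n^{2/3}n^{-1}$, respectively. ∎

In Case G, (K2) gives $|\zeta-z|\lesssim n^{-2/3}$ and (K3) says that $\Gamma$ is regular, both w.o.p. Lemma A1 with $B=\zeta-H$ and $B'=z-H$ then proves Lemma 4.1.

The rest of this appendix concerns Case M. There $\gamma=1$ and $\Pi=I$. Stationarity of $\pi$ gives $\sum_k\ell_kP_{ki}=\ell_i$, so the $\Delta_i$ are independent and centered. By Bernstein's inequality, $\|\Delta\|\lesssim n^{-1/2}$ and $n^{-1}\sum_i\Delta_i\lesssim n^{-1}$ w.o.p.

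**Lemma A2.** *W.o.p., $\max_i|N_i/L_i-1|\le\delta$ and $\|D(\nu-\bar\nu)-\Delta\|\lesssim n^{-3/4}$.*

*Proof.* Let $h_j=\sum_i(N_{ij}-N_iP_{ij})$, and let $o$ be the indicator vector of the first state minus that of the last. The row vector $x=(N_i-L_i)_i$ has sum zero and satisfies $x(I-P)=h+o$. Hence
$$x=(h+o)(I+P^\sharp),\qquad P^\sharp=\sum_{k\ge1}(P^k-\mathbf 1\pi).$$
The bound $P_{ij}\ge c/n$ gives $\|P^k_{i\cdot}-\pi\|_1\le2(1-c)^k$. Together with $P_{ij}\le C/n$, this gives $|P^\sharp_{ij}|\le C/n$. Thus $(hP^\sharp)_j$ is a martingale with $N$ increments of size $O(1/n)$. By Azuma's inequality, w.o.p.
$$N_j=L_j+h_j+O(n^{-1}\sqrt N\log n).$$
The martingale $h_j$ has bounded increments and predictable variance at most $CN/n$. Freedman's inequality [7] gives $|h_j|\le\sqrt{L_j}\log n$ w.o.p. This proves the first claim, and hence (1).

On the event (1),
$$h_j=\ell_j\Delta_j-\sum_i(M_i-\ell_i)P_{ij}+\sum_t(\mathbf 1_{j_t=j}-P_{i_tj}).$$
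The middle sum is $O(n^{-1}\sqrt N\log n)$ w.o.p. The last sum is a martingale with predictable variance at most $C\delta N/n$, so it is $O(\sqrt{\delta L_j}\log n)$ w.o.p. Dividing by $\ell_j\asymp N/n\ge cn$ gives
$$\nu_j-\frac{2\delta}{1-2\delta}-\Delta_j\lesssim n^{-3/4}.$$
Subtracting the average over $j$ proves the second claim. ∎

**Lemma A3.** *Let $\Gamma^\circ=\Gamma-I$. W.o.p., $a^\top\Gamma^\circ\Delta\Gamma^\circ b\lesssim n^{-5/9}$ for all $a,b\in\mathcal S$.*

*Proof.* Fix $a,b$. Let $\Phi_i$ be the real part of $(a^\top\Gamma^\circ e_i)(e_i^\top\Gamma^\circ b)$, and put $F=\sum_i\Delta_i\Phi_i$. The imaginary part is handled in the same way.

Let $\partial_i$ denote the change in a function of $Y$ when $Y_{ki}$ increases by one. Here $k$ is an independent random row with probabilities $\ell_kP_{ki}/\ell_i\le C/n$, and $\mathbb E_k$ averages over it. The identity $\mathbb E[(Y-\lambda)\phi(Y)]=\lambda\mathbb E[\phi(Y+1)-\phi(Y)]$ for a Poisson variable of mean $\lambda$ gives $\mathbb E[\Delta_i\phi]=\mathbb E[\partial_i\phi]$. For every fixed $m$, it follows that
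$$\mathbb EF^{2m}=\sum_{r=0}^{2m-1}\binom{2m-1}{r}\mathbb E\big[B_rF^{2m-1-r}\big], \tag{7}$$
where
$$B_0=\sum_i\mathbb E_k\partial_i\Phi_i,\qquad B_r=\sum_i\mathbb E_k\big[(\Phi_i+\partial_i\Phi_i)(\partial_iF)^r\big]\quad(r\ge1).$$

Introduce the unit vectors $w_i=\sum_k(\ell_kP_{ki}/\ell_i)^{1/2}e_k$. We bound $B_r$ on the event that (K3) holds for all vectors in $\mathcal S\cup\{w_i\}_i$ and that $\|\Delta\|\lesssim n^{-1/2}$.

The added count changes $H$ by $\rho(e_kf_i^\top+f_ie_k^\top)$, where $\rho=(n\ell_kP_{ki})^{-1/2}\le Cn^{-1/2}$. By the resolvent expansion, $\partial_i\Gamma=\Gamma\Omega\Gamma$. The matrix $\Omega$ is supported on the coordinates $e_k,f_i$, and it equals $\rho(e_kf_i^\top+f_ie_k^\top)$ up to entries of size $O(1/n)$. Moreover, $\mathbb E_k[\rho e_k]=(n\ell_i)^{-1/2}w_i$. For vectors $x,x'$ not depending on $k$, we therefore have
$$|\mathbb E_k\,x^\top\Omega x'|\le\frac Cn[x]_i[x']_i,\qquad |x^\top\Omega x'|\le\frac C{\sqrt n}\big(|e_k^\top x|+|f_i^\top x|\big)\|x'\|_\infty, \tag{8}$$
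where $[x]_i=|f_i^\top x|+|w_i^\top x|+n^{-1/2}\|x\|$.

Set
$$\alpha_i=n^{-1/3}+|f_i^\top a|+|f_i^\top b|,\qquad q=n^{-1/3}+\sum_{x\in\{\Gamma a,\Gamma b\}}\big(|e_k^\top x|+|f_i^\top x|\big).$$
Every vector of $\mathcal S$ has inner product $O(n^{-1/2})$ with $w_i$. Hence
$$[\Gamma a]_i+[\Gamma b]_i\lesssim\alpha_i,\quad q\le C,\quad\mathbb E_kq^2\lesssim\alpha_i^2,\quad\sum_i\alpha_i\lesssim n^{2/3},\quad\sum_i\alpha_i^2\lesssim n^{1/3}.$$
Applying (8) with $x\in\{\Gamma a,\Gamma b\}$ and $x'=\Gamma e_i$ gives
$$\Phi_i\lesssim n^{-2/3},\qquad\partial_i\Phi_i\lesssim n^{-5/6}q,\qquad\mathbb E_k\partial_i\Phi_i\lesssim n^{-1}\alpha_i^2 .$$

Next, $\partial_iF$ equals $\ell_i^{-1}(\Phi_i+\partial_i\Phi_i)$ plus the real part of
$$(\Gamma a)^\top\Omega(\Gamma\Delta\Gamma^\circ b)+(\Gamma b)^\top\Omega(\Gamma\Delta\Gamma^\circ a)+(\Gamma a)^\top\Omega(\Gamma\Delta\Gamma)\Omega(\Gamma b).$$
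By Cauchy–Schwarz, the entries of $\Gamma\Delta\Gamma^\circ$ and $\Gamma\Delta\Gamma$ between vectors of $\mathcal S\cup\{w_i\}_i$ are $\lesssim n^{-1/2}n^{1/3}=n^{-1/6}$. So (8) gives
$$\partial_iF\lesssim n^{-2/3}q,\qquad\mathbb E_k\partial_iF\lesssim n^{-7/6}\alpha_i .$$

Summing over $i$ yields
$$B_0\lesssim n^{-2/3},\qquad B_1\lesssim n^{-7/6},\qquad|B_r|\le n^{C\epsilon(r+1)}n^{-(2r+1)/3}\quad(r\ge2).$$
In every case $|B_r|\le\psi^{r+1}$, where $\psi=n^{-5/9+C\epsilon}$. The complementary event contributes less than any power of $n$ to (7), because all resolvents have norm at most $\eta_0^{-1}$ and the $\Delta_i$ have bounded moments. Young's inequality now gives $\mathbb EF^{2m}\le C_m\psi^{2m}$. Markov's inequality and a union bound over $a,b$ finish the proof. ∎

*Proof of Lemma 4.1 in Case M.* All bounds below hold w.o.p. Put
$$\Theta=\Gamma\Delta\Gamma=\Delta+\Delta\Gamma^\circ+\Gamma^\circ\Delta+\Gamma^\circ\Delta\Gamma^\circ.$$
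Each $a\in\mathcal S$ is an eigenvector of $\Delta$. Lemma A3 therefore gives $a^\top(\Theta-\Delta)b\lesssim n^{-5/9}$ for $a,b\in\mathcal S$. Thus $\|\Theta a\|\lesssim n^{-1/18}$ and $\|\Theta\|\lesssim n^{4/9}$.

Let $R=(z-H)^{-1}$. Since $\|(\zeta-H)R\|\lesssim1$, we have $\|R\Delta R\|\lesssim\|\Theta\|$. The squared norm of $R^{1/2}\Delta R^{1/2}$ is the spectral radius of $(R\Delta)^2$, so
$$\|R^{1/2}\Delta R^{1/2}\|^2\le\|R\Delta R\|\,\|\Delta\|\lesssim n^{-1/18}.$$
Hence $\frac12(z-H)\preceq z-H_0\preceq2(z-H)$, which proves the eigenvalue bounds.

For $\Gamma_0=(\zeta-H_0)^{-1}$, the resolvent identity gives
$$\Gamma_0=\Gamma-\Theta+\Theta\Delta\Gamma-\Theta\Delta\Theta+\Theta\Delta\Gamma_0\Delta\Theta .$$
Using $\|\Gamma_0\|\le\eta_0^{-1}$, the last four terms have entries $\lesssim n^{-1/2}$, $n^{-7/18}$, $n^{-11/18}$ and $n^{-4/9}$ between vectors of $\mathcal S$. So $\Gamma_0$ is regular. Lemma A1 with $Q=(\zeta-z)I$ shows that $R_0$ is regular. ∎

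## Appendix B. Proof of Lemma 4.2

By Lemma 4.1, there is a deterministic $\Lambda$ with $n^{-1/3}\le\Lambda\lesssim n^{-1/3}$ such that, w.o.p., $R_0\succ0$ and $\max_{a,b\in\mathcal S}|a^\top(R_0-\Pi)b|\le\Lambda$. Work on this $\mathcal F_0$-measurable event. Let $\tau$ be the first time at which the corresponding maximum for $R_t$ exceeds $2\Lambda$, and put $\vartheta=\delta n\Lambda^2\lesssim n^{-1/6}$.

**One step.** Fix $t\le\tau$, and assume inductively that $R=R_{t-1}\succ0$. In this paragraph, expectations are conditional on $\mathcal F_{t-1}$ and the vectors $x,x'$ are $\mathcal F_{t-1}$-measurable. Write
$$i=i_t,\quad \ell=\ell_i,\quad \xi=e_iy^\top+ye_i^\top,\quad V=\xi-U_i,\quad |x|_i^2=x_i^2+\|x\|^2/n .$$
For $a\in\mathcal S$ we have $\|R^{1/2}a\|\le C$ and $\|Ra\|\le C\sqrt n\Lambda$. Also $\|R\|\le n$.

Put $\rho=(p\ell P_{ij_t})^{-1/2}$. Then $\rho\le Cn^{-1/2}$, $\mathbb E\rho^2=1/\ell$, and $\|y\|+\|R^{1/2}y\|\le C\rho$. Since $\|R^{1/2}\xi x\|\le C(|y^\top x|+\rho|x_i|)$, we obtain
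$$\|R^{1/2}Vx\|\le\frac{C\|x\|}{\sqrt n},\qquad\mathbb E\|R^{1/2}\xi x\|^2\le\frac{C|x|_i^2}{\ell},\qquad\|U_ix\|+\|R^{1/2}U_ix\|\le\frac{C|x|_i}{\ell}. \tag{9}$$

The matrix $B=R^{1/2}VR^{1/2}$ has norm at most $Cn^{-1/2}$. Thus $R_t=R^{1/2}(I-B)^{-1}R^{1/2}\succ0$, and $|a^\top(R_t-R)b|\le Cn^{-1/2}$ for $a,b\in\mathcal S$. We can write
$$R_t-R=R\,\Omega_tR,\qquad\Omega_t=V+VR^{1/2}(I-B)^{-1}R^{1/2}V .$$

By (9) and $\ell\ge cn$, replacing $\Omega_t$ by $\xi-U_i+\xi R\xi$ changes $\mathbb E\,x^\top\Omega_tx'$ by at most $Cn^{-1/2}|x|_i|x'|_i/\ell$. We have $\mathbb E\xi=0$ and
$$\mathbb E[\xi R\xi]=\mathrm{tr}(\Psi_iR)\,e_ie_i^\top+R_{ii}\Psi_i+e_i(\Psi_iRe_i)^\top+(\Psi_iRe_i)e_i^\top,$$
where
$$\mathrm{tr}(\Psi_iR)=\frac{1+O(\Lambda)}{\ell},\qquad R_{ii}=\gamma^{-1/2}+O(\Lambda),\qquad\|\Psi_iRe_i\|\le\frac{C\Lambda}{\sqrt n\,\ell}.$$
The leading terms sum exactly to $U_i$. This proves the first of the bounds
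$$|\mathbb E\,x^\top\Omega_tx'|\le\frac{C\Lambda}{\ell}|x|_i|x'|_i,\qquad
\mathbb E(x^\top\Omega_tx')^2\le\frac{C}{n\ell}\big(|x|_i^2\|x'\|^2+\|x\|^2|x'|_i^2\big). \tag{10}$$
The second follows from (9) and $\mathbb E(y^\top x)^2\le\|x\|^2/(p\ell)$.**Summation over the steps.** For an adapted sequence of vectors $x_t$, let $x^*$ be the vector of coordinatewise maxima of absolute values over $t<\tau$. Row $i$ is used at most $4\delta\ell_i$ times. Therefore, whatever the order of the queries,
$$\sum_{t\le\tau}|x_{t-1}|_{i_t}^2/\ell_{i_t}\le8\delta\|x^*\|^2 .$$
Consider the increments $x_{t-1}^\top\Omega_tx'_{t-1}$ for $t\le\tau$. By (10), the sums of their absolute conditional means and of their conditional variances are respectively at most
$$C\Lambda\delta\|x^*\|\|x'^*\|\qquad\text{and}\qquad C\delta\|x^*\|^2\|x'^*\|^2/n . \tag{11}$$

*Proof of (a).* Take $x_t=R_ta$ and $x'_t=R_tb$ with $a,b\in\mathcal S$. The definition of $\tau$ gives $\|x^*\|^2,\|x'^*\|^2\le Cn\Lambda^2$. By (11), the process $a^\top R_{t\wedge\tau}b$ has total drift at most $C\vartheta\Lambda$ and predictable variance at most $C\vartheta\Lambda^2$. Its jumps are $O(n^{-1/2})$.

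By Freedman's inequality, it moves by more than $\Lambda$ with probability at most $2\exp(-c\min\{\vartheta^{-1},\sqrt n\Lambda\})$. A union bound over $a,b$ gives $\tau=\infty$ w.o.p.

*Proof of (b).* Condition on $\mathcal F_{t_0}$, with $\tau>t_0$, and consider only times $t\ge t_0$. Put $x'_t=R_t(z-H_{t_0})x$, whose increments are $R_{t-1}\Omega_tx'_{t-1}$. Let
$$m=\mathbb E\sum_{k=1}^{n+p}\max_{t_0\le t\le\tau}\big|(x'_t-x)_k\big|^2 .$$
This is finite because $\|R_t\|\le2n$ up to time $\tau$. Apply (11) with first vector $R_ta$, for each coordinate vector $a$. Doob's $L^2$ inequality and summation over the coordinates give
$$m\le C(\vartheta^2+\vartheta)\,\mathbb E\|x'^*\|^2\le C\vartheta(1+m).$$
Hence $m\le C\vartheta\to0$. Together with (a), this proves (b). ∎

## Appendix C. Proof of Lemma 4.3

Write $R=R_\infty$. On the event (1), row $i$ receives $\ell_id_i$ fresh queries, where $d_i=\nu_i-g_i\ell_i^{-1/2}\in[0,4\delta]$. The upper right block of $H_\infty$ has entries
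$$\frac{N_{ij}-N_iP_{ij}+(M_i-\ell_i)P_{ij}}{\sqrt{p\ell_iP_{ij}}}=\frac{\sqrt{1+\nu_i}\,Z_{ij}+g_i\sqrt{P_{ij}}}{\sqrt p}.$$
Summing also the terms $U_i$ in (3), we get $H_\infty=A_*+W+E_1+E_2$, where
$$W=\sum_ig_iW_i,\qquad W_i=\frac{e_ie_i^\top}{\sqrt{\ell_i}}+\frac{e_is_i^\top+s_ie_i^\top}{\sqrt p},\qquad E_2=\frac{\sqrt\gamma}{n}\sum_id_is_is_i^\top .$$
The matrix $E_1$ equals $\sqrt\gamma\,(n^{-1}\sum_ig_i\ell_i^{-1/2})J$, plus $D(\nu-\bar\nu)-\Delta$ in Case M. Thus $\mathcal E=W+E_1+E_2+\Xi$.

Bernstein's inequality and Lemma A2 give $\|E_1\|\lesssim n^{-3/4}$ w.o.p. By Lemma 4.2(a) and (2), w.o.p.
$$\|(E_1+E_2)R\|\lesssim n^{-1/12},\qquad\|(E_1+E_2)Ra\|\lesssim n^{-1/2}\quad(a\in\mathcal S). \tag{12}$$

*Proof of (a).* The supremum is at most $\eta_0^2\|R\mathcal ER\|$. By (12), the contribution of $E_1+E_2$ is $\lesssim n^{-3/4}$. The contribution of $\Xi$ is at most
$$2\eta_0^2\sum_l\|R\|\,\|\beta_l\|\,\|Ru_l\|=O_P(n^{-1+C\epsilon}).$$

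For $W$, put $G=(\zeta-A_*-W)^{-1}$. Lemma A1 with $Q=(z-\zeta)I-E_1-E_2$ shows that $G$ is regular w.o.p. Also $\|G^{-1}R\|\lesssim1$ by (12), so $\|RWR\|\lesssim\|GWG\|_F$. Since $G^*G=-\mathrm{Im}\,G/\eta_0$,
$$\eta_0^2\|GWG\|_F^2=\sum_{i,k}g_ig_k\phi_{ik},\qquad\phi_{ik}=\mathrm{tr}\big(W_i\,\mathrm{Im}\,G\;W_k\,\mathrm{Im}\,G\big).$$
Because $\Pi$ is real, all entries of $\mathrm{Im}\,G$ between vectors of $\mathcal S$ are $\lesssim n^{-1/3}$. Hence $\phi_{ik}\lesssim n^{-5/3}$.

Let $G^{[i]}$ and $\phi^{[i]}_{ik}$ be obtained by setting $g_i=0$ in $W$. Write $g_iW_i=OBO^\top$, where $O=(e_i,s_i)$ and $B$ is a real $2\times2$ matrix with $\|B\|\lesssim n^{-1/2}$. Then
$$G^{[i]}=G-GO\,(I+BO^\top GO)^{-1}B\,O^\top G .$$
For $a\in\mathcal S$, the factors $a^\top GO$ and $(I+BO^\top GO)^{-1}$ are bounded and have imaginary parts $\lesssim n^{-1/3}$. Therefore $a^\top\mathrm{Im}(G^{[i]}-G)b\lesssim n^{-5/6}$ for $a,b\in\mathcal S$. It follows that $\phi_{ik}-\phi_{ik}^{[i]}\lesssim n^{-13/6}$ w.o.p.

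The variable $g_i$ is centered and independent of $A_*$ and of the other $g_k$. Hence $\mathbb E[g_ig_k\phi^{[i]}_{ik}]=0$ for $k\ne i$. Exceptional events contribute negligibly, since $\|G\|,\|G^{[i]}\|\le\eta_0^{-1}$ always and the $g_i$ have bounded moments. We conclude that
$$\eta_0^2\,\mathbb E\|GWG\|_F^2\lesssim n\cdot n^{-5/3}+n^2\cdot n^{-13/6}\lesssim n^{-1/6}.$$
Thus $\eta_0^2\|RWR\|=O_P(n^{-3/4+C\epsilon})$, which proves (a).

*Proof of (b).* Put $\omega=\max_{a\in\mathcal S}|a^\top v|$ and $\kappa=v^\top(z-H_\infty)v$. Since $R\succ0$ w.o.p., Cauchy–Schwarz gives $\omega^2\le\kappa\max_{a\in\mathcal S}a^\top Ra\le C\kappa$.

Conditionally on the data, $v^\top Wv$ is centered with variance $\sum_i(v^\top W_iv)^2\le C\omega^2/n$. Also $|v^\top\Xi v|\le O_P(n^{-1/2})\,\omega$ and $|v^\top E_2v|\le C\delta\omega^2$. Therefore
$$|v^\top\mathcal Ev|\le O_P(n^{-1/2})\sqrt\kappa+C\delta\kappa+\|E_1\|\le\kappa/2+o_P(n^{-2/3}).$$

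*Proof of (c).* Apply (b) to a leading unit eigenvector $v$ of $A_*-\Xi$. This gives
$$z-\lambda_1(A_*-\Xi)=\kappa+v^\top\mathcal Ev\ge-o_P(n^{-2/3}).$$

For the reverse bound, apply Lemma 4.2(b) with $t_0=0$ to a leading unit eigenvector of $H_0$. The resulting vector has $\|\tilde x\|=1+o_P(1)$, and Lemma 4.1 gives $\|(z-H_\infty)\tilde x\|\le2\eta$. By (a),
$$\tilde x^\top\big(z-(A_*-\Xi)\big)\tilde x=\tilde x^\top(z-H_\infty)\tilde x+\tilde x^\top\mathcal E\tilde x=o_P(n^{-2/3}).$$
Hence $\lambda_1(A_*-\Xi)=z+o_P(n^{-2/3})$. Since $z-\lambda_1(H)=\eta=o(n^{-2/3})$, this proves (c). ∎
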